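\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\bbG}{\mathbb G}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcI}{\mathcal I}
\newcommand{\mcR}{\mathcal R}
\newcommand{\ett}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{The gain from sealed randomisation in discrete-time risk-aware optimal switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
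We study how far the value of a risk-aware optimal switching problem can be lowered by a random device whose outcome the decision maker does not observe. Suppose there are $m$ modes, non-negative running costs, and a fixed reversible matrix of switching costs, such as a metric. Then, up to an additive constant, the largest possible gain is exactly a factor $2m-1$. This holds for every law-invariant coherent risk measure, other than the expectation, under which the risk of a unit loss tends to zero with its probability. Among law-invariant convex risk measures, only the expectation and the essential supremum never allow a gain. Two examples show that the factor can be unbounded under the entropic risk measure, and when the switching costs vary in time.

\medskip
\noindent\textbf{Key words:} optimal switching, risk measures, non-adapted costs, randomised strategies, metrical task systems.

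\medskip
\noindent\textbf{MSC2010 Classification:} 60G40, 93E20, 91B30, 68W27.

\medskip
\noindent\textbf{JEL Classification:} C61, D81.
\end{abstract}

\section{Introduction}

\subsection{Randomised switching strategies}

In an optimal switching problem a plant is moved among finitely many modes of operation, and both running it and changing its mode are costly. Martyr, Moriarty and Perninge \cite{MMP} solve this problem in discrete time for a risk-aware decision maker who need not observe her costs. Their verification theorems produce a strategy which is optimal among those adapted to her filtration.

Under the linear expectation, such a strategy is also optimal among all non-anticipative randomised strategies, because the cost of a mixture is the average of the costs. We ask whether the risk-aware theorems can be strengthened in the same way and, if not, by how much their optimal value can be beaten.

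Suppose that the decision maker hands the plant to an automatic controller. The controller has her information and also a random seed, drawn independently of everything else. She sees neither the seed nor the controller's accounts while the plant is running. We call this a \emph{sealed} strategy. Its costs are in general not adapted to her filtration, even when all the data of the problem are. The framework of \cite{MMP} nevertheless assigns a risk to them, and so it allows the two kinds of strategy to be compared.

Write $V$ for the optimal value of \cite{MMP}, $S$ for the optimal value over sealed strategies, and $m$ for the number of modes. Suppose that the running costs are non-negative and that the switching costs are given by a fixed reversible matrix (Definition \ref{def:rev}) with largest entry $\bar c$. For every law-invariant coherent risk measure, on a finite or infinite horizon, we prove that
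\begin{equation}\label{eq:main}
S\ \ge\ \frac{V-2m\bar c}{2m-1}.
\end{equation}
Our main result is that the factor $2m-1$ cannot be reduced, for any one such matrix and any one such risk measure. We only require that the risk measure is not the expectation, and that the risk of a unit loss tends to zero with its probability. In particular the factor does not depend on the degree of risk aversion. It is the same for average value at risk as for an arbitrarily small admixture of it to the expectation. A single sealed throw of a die with $2m-1$ faces is enough to approach it.

\subsection{Setup and related work}

Let $\bbG=\{\mcG_t\}_{t\ge0}$ be a filtration on $(\Omega,\mcF,\PP)$ and let $\mcI=\{1,\ldots,m\}$, with $m\ge2$. The cost of choosing mode $j$ at date $t$, when the previous mode was $i$, is
\[
\tilde g_{i,j}(t)=g_j(t)+c_{i,j}(t).
\]
The running costs $g_j(t)$ and switching costs $c_{i,j}(t)$ are bounded and $\mcF$-measurable, and $c_{i,i}(t)=0$. A \emph{strategy} is a $\bbG$-adapted sequence of modes.

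In a single period, a random decision mixes the distributions of the cost. It therefore cannot help if the risk measure is quasi-concave under mixtures, as average value at risk and the entropic risk measure are; see Delage, Kuhn and Wiesemann \cite{DKW}. Randomised policies under nested risk measures are compared with deterministic ones in \cite{CR,CJ}. In those models the action drawn at one date belongs to the history at the next. A sealed seed is never revealed, and we show that it can then help even under these two risk measures.

The number $2m-1$ comes from online computation. Borodin, Linial and Saks \cite{BLS} proved that it is the deterministic competitive ratio of every metrical task system with $m$ states. We borrow two devices from that theory: the potential used to analyse the work function algorithm, and the averaging argument of Manasse, McGeoch and Sleator \cite{MMS} with a team of $2m-1$ trajectories. Both are presented in \cite[Chapter 9]{BE}. Competitive algorithms read the running costs, which here may never be observed, so we use the potential to round a fractional strategy without reference to them. Cosson and Massouli\'e \cite{CM} give a rounding of this kind to a team of at least $m^2$ agents, whereas we must round to a single one.

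The worst-case examples of online computation do not by themselves show that \eqref{eq:main} is sharp. Indeed, a sealed seed is useless under the worst-case criterion, just as it is under the expectation. One fixed risk measure has to be made to treat the environment like a worst case and the seed like an expectation. For the first purpose we reveal information gradually, an effect studied in decision theory by Dillenberger \cite{Dil}. For the second we use independent background noise, in the spirit of Pomatto, Strack and Tamuz \cite{PST}. We know of no earlier sharp bound on the gain from randomisation in risk-aware switching, nor of an earlier form of Theorem \ref{thm:class}.

Section \ref{sec:lower} derives \eqref{eq:main} from an inequality for divisible plants, which holds for every conditional risk mapping. Section \ref{sec:sharp} shows that both inequalities are sharp. Section \ref{sec:class} identifies the law-invariant convex risk measures for which sealed strategies never help. The examples in Sections \ref{sec:entropic} and \ref{sec:varying} show that no factor works in general without coherence, or without a fixed matrix of switching costs. The facts needed about risk measures are collected in the appendix.

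\section{A lower bound under general filtration}\label{sec:lower}

We use the following notation.
\begin{itemize}
\item $K\coloneqq2m-1$, and $\langle\cdot,\cdot\rangle$ is the Euclidean pairing on $\mathbb R^{\mcI}$ or $\mathbb R^{\mcI\times\mcI}$.
\item A \emph{conditional risk mapping} is a family of monotone maps $\rho_t\colon L^\infty_{\mcF}\to L^\infty_{\mcG_t}$ with $\rho_t(0)=0$ and $\rho_t(Y+X)=Y+\rho_t(X)$ for $Y\in L^\infty_{\mcG_t}$.
\item The aggregated risk is defined by $\rho_{T,T}=\rho_T$ and
\[
\rho_{t,T}(W_t,\ldots,W_T)=\rho_t\big(W_t+\rho_{t+1,T}(W_{t+1},\ldots,W_T)\big).
\]
As in \cite{MMP}, on the infinite horizon it is $\rho_{t,\infty}=\limsup_{T\to\infty}\rho_{t,T}$.
\item $V^i_t$ is the essential infimum of $\rho_{t,T}\big((\tilde g_{\xi_{s-1},\xi_s}(s))_{s\ge t}\big)$ over strategies with $\xi_{t-1}=i$.
\item $R$ denotes a law-invariant convex risk measure (Appendix \ref{app:basic}). It \emph{generates} the conditional risk mapping $\rho_t(X)=R(\operatorname{Law}(X\mid\mcG_t))$.
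\item $\beta_p$ is a Bernoulli variable with mean $p$, and
\[
\lambda(R)\coloneqq\inf\{R(a\beta_p)/a\colon a>0,\ 0<p\le1\}\in[0,1].
\]
\end{itemize}
Relations between random variables hold almost surely. For $T<\infty$, \cite[Theorem 2.3]{MMP} states that
\begin{equation}\label{eq:dp}
V^i_t=\min_{j\in\mcI}\rho_t\big(\tilde g_{i,j}(t)+V^j_{t+1}\big),\quad 0\le t\le T,\qquad V^i_{T+1}\coloneqq0.
\end{equation}
In this section the horizon may be finite or infinite.

\subsection{Sealed strategies and divisible plants}

\begin{defn}[Sealed strategies]
Let $\rho$ be generated by $R$. Extend the probability space by a variable $U$ which is uniform on $[0,1]$ and independent of $\mcF$, keeping the filtration $\bbG$ unchanged. A \emph{sealed strategy} from $i$ is a sequence of modes $\xi_t=\xi_t(\omega,U)$ with $\xi_{-1}=i$, where $\xi_t(\cdot,\cdot)$ is $\mcG_t\otimes\mathcal B([0,1])$-measurable. We set
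\[
S^i\coloneqq\essinf_{\xi\text{ sealed}}\rho_{0,T}\big((\tilde g_{\xi_{t-1},\xi_t}(t))_{t\ge0}\big).
\]
\end{defn}

If $U$ were instead adjoined to $\mcG_0$, then by independence the solution of \eqref{eq:dp} would not change. Any gain is thus due to the seed being unobserved.

We compare sealed strategies with a plant whose capacity can be divided among the modes.

\begin{defn}[Flows]
A \emph{flow} from $i$ is a $\bbG$-adapted sequence $\{\pi_t\}_{t\ge0}$ of probability vectors on $\mcI\times\mcI$, where $\pi_t$ has first marginal $\mu_{t-1}$ and second marginal $\mu_t$, and $\mu_{-1}$ is the point mass at $i$. For any conditional risk mapping, the value of a divisible plant of capacity $x\ge0$ is
\[
F^i(x)\coloneqq\essinf_{\pi}\rho_{0,T}\big((x\langle\pi_t,\tilde g(t)\rangle)_{t\ge0}\big).
\]
\end{defn}

For instance, $n$ identical plants, each following its own strategy, define a flow with capacity $n$.

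\begin{lem}\label{lem:jensen}
If $\rho$ is generated by $R$ then $F^i(1)\le S^i\le V^i_0$.
\end{lem}

\begin{proof}
Every strategy is a sealed strategy, which gives the second inequality. For the first, a sealed strategy $\xi$ defines the flow
\begin{equation}\label{eq:flow}
\pi_t(j,k)=\int_0^1\ett_{\{\xi_{t-1}(\cdot,u)=j,\ \xi_t(\cdot,u)=k\}}\,du.
\end{equation}
For $Y\in L^\infty_{\mcG_{t+1}}$ we have
$\EE[\tilde g_{\xi_{t-1},\xi_t}(t)+Y\mid\mcF]=\langle\pi_t,\tilde g(t)\rangle+Y$.
Since $R$ is non-decreasing in the convex order, Jensen's inequality, applied conditionally on $\mcG_t$, yields
\[
\rho_t\big(\langle\pi_t,\tilde g(t)\rangle+Y\big)\le\rho_t\big(\tilde g_{\xi_{t-1},\xi_t}(t)+Y\big).
\]
By backward induction the flow has no greater risk than $\xi$ on each finite horizon, and hence also on the infinite one.
\end{proof}

\subsection{Rounding a flow}

\begin{defn}\label{def:rev}
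A deterministic matrix $c=(c_{i,j})$ is \emph{reversible} if it has zero diagonal and positive off-diagonal entries, satisfies the triangle inequality $c_{i,k}\le c_{i,j}+c_{j,k}$, and
\begin{equation}\label{eq:rev}
c_{i,j}-c_{j,i}=\phi_j-\phi_i,\qquad i,j\in\mcI,
\end{equation}
for some $\phi\in\mathbb R^{\mcI}$. Its smallest and largest off-diagonal entries are denoted by $\underline c$ and $\bar c$. We normalise $\min_j\phi_j=0$, so that $0\le\phi_j\le\bar c$.
\end{defn}

Condition \eqref{eq:rev} says that a cycle of switches costs the same in both directions. Every metric is reversible, and so is every two-mode matrix with positive switching costs. Another example is $c_{i,j}=a(j-i)^++b(i-j)^+$, which describes turbines with start-up cost $a>0$ and shut-down cost $b>0$.

\begin{assumption}\label{ass}
The running costs are non-negative and $c_{i,j}(t)=\alpha_tc_{i,j}$, where $c$ is reversible and $\alpha$ is a $\bbG$-adapted discount factor with $1\ge\alpha_0\ge\alpha_1\ge\cdots\ge0$.
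\end{assumption}

The running costs need not be adapted. Accordingly, the next lemma makes no use of them.

\begin{lem}\label{lem:round}
Let $c$ be reversible and let $\pi$ be a flow from $i$. There are a strategy $\xi$ with $\xi_{-1}=i$ and a bounded adapted process $\{\Psi_t\}_{t\ge-1}$, with $\Psi_{-1}=0$ and $\Psi_t\le2m\bar c$, such that for all $t\ge0$
\begin{equation}\label{eq:round}
K\mu_t(\xi_t)\ge1,\qquad
c_{\xi_{t-1},\xi_t}\le K\langle\pi_t,c\rangle+\Psi_t-\Psi_{t-1}.
\end{equation}
\end{lem}

\begin{proof}
Let $P=\{w\in\mathbb R^{\mcI}\colon w_k-w_j\le c_{j,k}\text{ for all }j,k\}$. For a mode $s$, a vector $w\in P$ and a probability vector $\mu$, put
\[
\Psi(s,w,\mu)=2\sum_{j\in\mcI}w_j-w_s-K\langle\mu,w\rangle+\phi_s-\phi_i.
\]
The first two terms together equal $K$ times a weighted average of the entries of $w$, and these entries differ by at most $\bar c$. Hence $|\Psi|\le K\bar c+\bar c=2m\bar c$.

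Fix $\mu$ and repeat the following step for as long as $K\mu(s)<1$. Let $y$ be the least minimiser of $w_y+c_{y,s}$ over $y\ne s$. Replace $w_s$ by $w_y+c_{y,s}$, and then replace $s$ by $y$.

The first replacement raises $w_s$ by some $\delta\ge0$ and keeps $w$ in $P$. It changes $\Psi$ by $\delta(1-K\mu(s))\ge0$. The second changes $\Psi$ by
\[
w_s-w_y+\phi_y-\phi_s=c_{y,s}+\phi_y-\phi_s=c_{s,y}.
\]
Each step therefore raises $\Psi$ by at least $c_{s,y}\ge\underline c$. As $\Psi$ is bounded, the procedure stops, at a pair $(s',w')$ which is a Borel function of $(s,w,\mu)$. By the stopping rule and the triangle inequality,
\begin{equation}\label{eq:step}
K\mu(s')\ge1,\qquad c_{s,s'}\le\Psi(s',w',\mu)-\Psi(s,w,\mu).
\end{equation}

Start from $(\xi_{-1},w^{-1})=(i,0)$, and obtain $(\xi_t,w^t)$ by applying the procedure to $(\xi_{t-1},w^{t-1},\mu_t)$. Set $\Psi_t=\Psi(\xi_t,w^t,\mu_t)$, so that $\Psi_{-1}=0$. Since $w^{t-1}\in P$,
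\[
\Psi_{t-1}-\Psi(\xi_{t-1},w^{t-1},\mu_t)
=K\sum_{j,k}\pi_t(j,k)\big(w^{t-1}_k-w^{t-1}_j\big)\le K\langle\pi_t,c\rangle.
\]
Together with \eqref{eq:step} this gives \eqref{eq:round}.
\end{proof}

\begin{thm}\label{thm:lower}
Let Assumption \ref{ass} hold and let $T\le\infty$. For every conditional risk mapping,
\begin{equation}\label{eq:div}
V^i_0\le F^i(2m-1)+2m\bar c.
\end{equation}
If $\rho$ is generated by a law-invariant coherent risk measure then
\begin{equation}\label{eq:sealed}
V^i_0\le(2m-1)S^i+2m\bar c.
\end{equation}
\end{thm}

\begin{proof}
Fix a flow and apply Lemma \ref{lem:round}. As $g\ge0$ and $K\mu_t(\xi_t)\ge1$, we have $g_{\xi_t}(t)\le K\langle\mu_t,g(t)\rangle$. Consequently
\[
\tilde g_{\xi_{t-1},\xi_t}(t)\le W_t+e_t,\qquad
W_t\coloneqq K\langle\pi_t,\tilde g(t)\rangle,\quad
e_t\coloneqq\alpha_t(\Psi_t-\Psi_{t-1}).
\]
For finite $T$, summation by parts gives
\[
\sum_{t=0}^Te_t=\sum_{t=0}^{T-1}(\alpha_t-\alpha_{t+1})\Psi_t+\alpha_T\Psi_T\le2m\bar c.
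\]
Each $e_t$ is $\mcG_t$-measurable, so it can be moved inside all the later risk mappings. Thus the risk of $\xi$ is at most
\[
\rho_{0,T}\Big(W_0,\ldots,W_{T-1},W_T+\sum_{t=0}^Te_t\Big)\le\rho_{0,T}(W_0,\ldots,W_T)+2m\bar c.
\]
The strategy $\xi$ does not depend on $T$, so we may also take the upper limit as $T\to\infty$. Taking the essential infimum over flows proves \eqref{eq:div}. In the coherent case $F^i(K)=KF^i(1)\le KS^i$ by Lemma \ref{lem:jensen}.
\end{proof}

\section{Sharpness for a fixed risk measure}\label{sec:sharp}

From now on $\rho$ is generated by $R$ and the horizon is finite. In each problem that we construct, $\mcG_0$ is trivial and $\mcG_t$ is generated by the variables revealed up to date $t$. Setting all later costs to zero turns it into an infinite-horizon problem which satisfies the summability hypothesis \cite[Assumption 3.3]{MMP}.

\begin{thm}\label{thm:sharp}
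Let $R$ be a law-invariant convex risk measure other than the expectation. Let $c$ be reversible, $i\in\mcI$ and $\varepsilon>0$.
\begin{enumerate}[(i)]
\item There are $L>0$ and a problem with switching costs $Lc$ and non-negative adapted running costs such that
\[
V^i_0\ge\frac{L\bar c}{\varepsilon}\qquad\text{and}\qquad
F^i(x)\le\frac{(1+\varepsilon)x}{2m-1}\,V^i_0\quad\text{for all }x\ge0.
\]
If $R$ is coherent, one may take $L=1$.
\item If $R$ is coherent and $\lambda(R)=0$, there is a problem with switching costs $c$ and non-negative adapted running costs such that
\[
V^i_0\ge\frac{\bar c}{\varepsilon}\qquad\text{and}\qquad
S^i\le\frac{1+\varepsilon}{2m-1}\,V^i_0.
\]
\end{enumerate}
\end{thm}

Hence $2m-1$ cannot be replaced by a smaller number in \eqref{eq:div} or \eqref{eq:sealed}, whichever multiple of $\bar c$ is allowed as the additive constant. For coherent $R$, the condition $\lambda(R)=0$ means that $R(\beta_p)\to0$ as $p\to0$. It holds whenever $R$ is continuous for some $L^q$ norm with $q<\infty$, for example for average value at risk, mean--semideviation and expectiles.

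\subsection{Construction}

Call a date $t<T$ \emph{idle} if $g(t)=0$, the matrix $c(t)$ is deterministic, and $c(t+1)$ is $\mcG_{t+1}$-measurable, satisfies the triangle inequality and is entrywise at most $c(t)$.

\begin{lem}\label{lem:idle}
At an idle date, $V^j_t=\rho_t(V^j_{t+1})$ for all $j\in\mcI$.
\end{lem}

\begin{proof}
Equation \eqref{eq:dp} at date $t+1$ and the triangle inequality give
$V^j_{t+1}\le c_{j,k}(t+1)+V^k_{t+1}\le c_{j,k}(t)+V^k_{t+1}$.
The minimum in \eqref{eq:dp} at date $t$ is therefore attained by not switching.
\end{proof}

A \emph{signal} is a sequence of $r\ge1$ independent variables, revealed at consecutive dates, together with a function $Z$ of them taking values in $\mcI$. If $Y$ is a bounded function of these variables, we write $\mcR(Y)$ for the number $\rho_0\circ\cdots\circ\rho_{r-1}(Y)$, computed in their natural filtration. Lemma \ref{lem:signal} supplies signals for which
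\begin{equation}\label{eq:steer}
\mcR\big(-H\ett_{\{Z\ne j\}}\big)\ge-\delta\qquad\text{for every }j\in\mcI,
\end{equation}
with $\delta$ much smaller than $H$. Whichever value of $Z$ is feared, the nested risk then treats it as almost certain.

Fix a fee $h>0$ and a budget $B>0$, and put
\[
n=\lceil B/h\rceil,\qquad d=h+\bar c,\qquad\gamma=\frac{\underline c}{\underline c+h}.
\]
Fix also a random variable $N$ with $R(N)=0$ and $|N|\le\ell$, and a signal satisfying \eqref{eq:steer} with $H=B+n\ell$. The case $\ell=0$ is allowed.

The switching costs equal $c$ at all dates. There are $n$ rounds, each with its own independent copies of the signal and of $N$. Put $t_k=k(r+1)$ and $T=t_n-1$. Round $k$ proceeds as follows.
\begin{itemize}
\item The dates $t_{k-1},\ldots,t_k-2$ have no running costs, so they are idle. The variables of the $k$th signal are revealed at dates $t_{k-1}+1,\ldots,t_k-1$, and determine a mode $Z_k$.
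\item At the \emph{payment date} $t_k-1$, the running cost of mode $j$ is $h\ett_{\{j=Z_k\}}\ett_{\{b_{k-1}>0\}}$.
\item The variable $N_k$ is revealed at date $t_k$.
\end{itemize}
Here $Z_0=i$, and the remaining budget is defined by $b_0=B$ and
\begin{equation}\label{eq:budget}
b_k=b_{k-1}+(N_k-D_k)\ett_{\{b_{k-1}>0\}},\qquad D_k\coloneqq h+c_{Z_k,Z_{k-1}}.
\end{equation}
Round $k$ is \emph{active} if $b_{k-1}>0$. Once a round is inactive, so are all later ones. Note that $h\le D_k\le d$ and $-(d+\ell)\le b_k\le H$.

The noise $N_k$ is not a cost. It only changes how long the fees continue, which keeps all costs non-negative.

\subsection{The value for adapted strategies}

\begin{lem}\label{lem:pure}
Suppose that $\ell=0$ or that $R$ is coherent. Then
\[
V^i_0\ge\gamma(B-d)-\ell\sqrt n-n\delta.
\]
\end{lem}

\begin{proof}
\emph{Control of the noise:} Let $\Sigma_k=N_1+\cdots+N_k$. If $\ell=0$ put $q_k=0$, and otherwise put
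\[
q_k=\frac{\ell\sqrt n}{2}+\frac{(\Sigma_k^+)^2+(n-k)\ell^2}{2\ell\sqrt n}.
\]
Then $q_k\ge0$, $q_0=\ell\sqrt n$ and $q_n\ge\Sigma_n^+$. We claim that
\begin{equation}\label{eq:q}
\rho_{t_k-1}(\gamma N_k-q_k)\ge-q_{k-1}.
\end{equation}
This is trivial if $\ell=0$, so let $R$ be coherent. We have
$(\Sigma_k^+)^2\le(\Sigma_{k-1}^+)^2+2\Sigma_{k-1}^+N_k+\ell^2$.
By positive homogeneity and $R(N)=0$, it follows that $\rho_{t_k-1}(q_k)\le q_{k-1}$. Subadditivity gives
$0=\rho_{t_k-1}(\gamma N_k)\le\rho_{t_k-1}(\gamma N_k-q_k)+\rho_{t_k-1}(q_k)$,
which proves \eqref{eq:q}.

\emph{Backward induction:} Define
\[
u^j_k=\gamma\big(b_k-h-c_{j,Z_k}-\phi_j\big)-q_k-(n-k)\delta.
\]
We show that $V^j_{t_k}\ge u^j_k$ for all $j$ and $k$. The lemma follows on taking $k=0$ and $j=i$, since $h+\phi_i\le d$.

If $b_n>0$ then every round was active, so $b_n\le B-nh+\Sigma_n\le q_n$. In all cases, therefore, $u^j_n\le0=V^j_{T+1}$.

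Suppose that the claim holds for some $k\ge1$, and fix $j$. First work on the event $\{b_{k-1}>0,\ Z_k=j\}$, which belongs to $\mcG_{t_k-1}$. For every mode $j'$, the choice of $\gamma$ and \eqref{eq:rev} give
\[
\tilde g_{j,j'}(t_k-1)=c_{j,j'}+h\ett_{\{j'=j\}}\ge\gamma(h+c_{j,j'})=\gamma(h+c_{j',j}+\phi_{j'}-\phi_j).
\]
Adding the induction hypothesis and using \eqref{eq:budget}, we obtain
\begin{align*}
\tilde g_{j,j'}(t_k-1)+V^{j'}_{t_k}
&\ge\gamma(b_k-\phi_j)-q_k-(n-k)\delta\\
&=u^j_{k-1}+\delta+q_{k-1}+(\gamma N_k-q_k).
\end{align*}
By \eqref{eq:dp} and \eqref{eq:q}, we have $V^j_{t_k-1}\ge u^j_{k-1}+\delta$ on this event.

Elsewhere we use $V\ge0$. On $\{b_{k-1}\le0\}$ we have $u^j_{k-1}+\delta\le0$, and everywhere $u^j_{k-1}+\delta\le H$. Hence, on all of $\Omega$,
\[
V^j_{t_k-1}\ge u^j_{k-1}+\delta-H\ett_{\{Z_k\ne j\}}.
\]
The variable $u^j_{k-1}$ is $\mcG_{t_{k-1}}$-measurable, and the $k$th signal is independent of $\mcG_{t_{k-1}}$. Applying Lemma \ref{lem:idle} at the $r$ idle dates of the round, and then \eqref{eq:steer}, yields $V^j_{t_{k-1}}\ge u^j_{k-1}$.
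\end{proof}

\subsection{A team of $2m-1$ strategies}

Consider $K$ numbered plants, all starting in mode $i$. At date $0$ one of them stays, and two are sent to each of the other modes. At the payment date of an active round with $Z_k\ne Z_{k-1}$, the lower-numbered of the two plants in mode $Z_k$ moves to mode $Z_{k-1}$. There are no other switches.

By induction, after active round $k$ there is exactly one plant in mode $Z_k$, and there are two in every other mode. The combined cost of the plants at that payment date is therefore $c_{Z_k,Z_{k-1}}+h=D_k$. Their only other costs are the switches at date $0$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Choose $h>0$ and $\eta>0$ so that $(1+\eta)/\gamma<1+\varepsilon$.

\emph{Part (i):} Take $\ell=0$ and $\delta=\bar c/n$. The combined costs of the team are adapted, and on every path they total at most
\[
(K-1)\bar c+B-b_n\le B+d+K\bar c.
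\]
The empirical distribution of the team is a flow. Provided that the signal exists, we thus have
\[
F^i(x)\le\frac xK(B+d+K\bar c),\qquad V^i_0\ge\gamma(B-d)-\bar c,
\]
the second inequality coming from Lemma \ref{lem:pure}. Fix $B$ so large that these bounds imply the two assertions with $L=1$.

If $R$ is coherent, Lemma \ref{lem:signal} provides the signal. Otherwise multiply $c$, $h$, $B$ and $\delta$ by $L$. This leaves $n$, $\gamma$ and $\delta/H$ unchanged and multiplies both bounds by $L$. Lemma \ref{lem:signal} provides the signal once $L$ is large enough.

\emph{Part (ii):} Put $\sigma=(1+\eta)/K$. As $\lambda(R)=0$, we can fix $\ell$ with $\sigma\ell\ge d$ and
\[
d\,R\big(\beta_{d/(\sigma\ell)}\big)\le\eta h/K.
\]
Let $N=N'-R(N')$, where $N'$ is uniform on $[0,\ell]$. The choice of $\ell$ does not depend on $B$. For each $B$, use Lemma \ref{lem:signal} to take a signal with $\delta=\bar c/n$.

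Consider the sealed strategy which uses $U$ to select one of the $K$ plants uniformly, and then copies it throughout. Let $W$ be its cost at the payment date of round $k$. Conditionally on $\mcG_{t_k-1}$, and on the event that the round is active, $W$ lies in $[0,d]$, has mean $D_k/K$ and is independent of $N_k$. Lemma \ref{lem:noise} gives
\[
\rho_{t_k-1}(W+\sigma N_k)\le\frac{D_k}{K}+\frac{\eta h}{K}\le\sigma D_k.
\]
By \eqref{eq:budget}, this says that
\begin{equation}\label{eq:super}
\rho_{t_k-1}(W+\sigma b_k)\le\sigma b_{k-1}.
\end{equation}
In an inactive round $W=0$ and $b_k=b_{k-1}$, so \eqref{eq:super} holds there too.

Now add the non-negative amount $\sigma(b_n+d+\ell)$ to the last cost, and apply \eqref{eq:super} for $k=n,\ldots,1$. Since $b_{k-1}$ is known at date $t_{k-1}$, the idle dates leave the bound unchanged, apart from the initial switch, which costs at most $\bar c$. We conclude that
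\[
S^i\le\sigma(B+d+\ell)+\bar c,\qquad
V^i_0\ge\gamma(B-d)-\ell\sqrt{\lceil B/h\rceil}-\bar c.
\]
As $B\to\infty$, the second bound tends to infinity and the ratio of the two bounds tends to $\sigma/\gamma<(1+\varepsilon)/K$.
\end{proof}

\begin{rem}
A die with fewer than $2m-1$ faces would not do. Suppose that $R$ is coherent, the costs are non-negative, and the seed selects among $\nu$ strategies. One of them has probability at least $1/\nu$. The costs of the flow \eqref{eq:flow} are then at least $1/\nu$ times the costs of that strategy. By the proof of Lemma \ref{lem:jensen}, the sealed strategy has risk at least $V^i_0/\nu$.
\end{rem}

\begin{rem}
We have not determined the best factor for matrices which are not reversible, nor the best factor in \eqref{eq:sealed} when $0<\lambda(R)<1$. No attempt has been made to keep the horizon short.
\end{rem}

\section{Risk measures for which sealed strategies never help}\label{sec:class}

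A simpler construction decides whether there can be any gain at all. It uses non-adapted running costs.

Take two modes, numbers $a>0$ and $p\in(0,1]$, an integer $M\ge1$ and a signal with values in $\{1,2\}$. At every date, a switch in either direction costs
\[
H\coloneqq MR(a\beta_p).
\]
A \emph{simple round} begins with idle dates, during which a fresh copy of the signal reveals a mode $Z$. These are followed by $M$ charging dates. On each of them mode $Z$ incurs a fresh independent copy of $a\beta_p$, revealed at the following date, and the other mode incurs nothing. The \emph{coin strategy} is the sealed strategy which chooses a mode by a fair coin at date $0$ and keeps it.

\begin{lem}\label{lem:simple}
If $V^1$ and $V^2$ are at least a constant $v$ at the date following a simple round, then at its first date
\[
V^j\ge v+\mcR\big(H\ett_{\{Z=j\}}\big),\qquad j=1,2.
\]
For the coin strategy, the running costs of the round add $MR(a\beta_{p/2})$ to any constant continuation risk.
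\end{lem}

\begin{proof}
When $k\le M$ charging dates remain, we have $V^j\ge v+kR(a\beta_p)\ett_{\{Z=j\}}$. This follows from \eqref{eq:dp} by induction on $k$, since staying in mode $Z$ adds $R(a\beta_p)$ to the bound, while leaving it costs $H\ge kR(a\beta_p)$. Take $k=M$ and apply Lemma \ref{lem:idle}.

At a charging date $t$, the running cost of the coin strategy has the law of $a\beta_{p/2}$ conditionally on $\mcG_t$. This proves the second assertion.
\end{proof}

\begin{thm}\label{thm:class}
Let $R$ be a law-invariant convex risk measure. If $R$ is the expectation or the essential supremum, then $S^i=V^i_0$ in every finite-horizon problem. For every other $R$ there is a finite-horizon problem with $S^1<V^1_0$. It can be taken to have two modes, a constant symmetric switching cost, and non-negative running costs observed at most one date late.
\end{thm}

\begin{proof}
\emph{Equality:} Under the expectation, the aggregated risk is the expected total cost given $\mcG_0$. If $\xi$ is sealed then $\xi(\cdot,u)$ is a strategy for each $u$, and integrating over $u$ gives $S^i\ge V^i_0$.

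Let $R$ be the essential supremum, and let $\xi$ be sealed with flow \eqref{eq:flow}. Set $\xi'_{-1}=i$, and let $\xi'_t$ be the least $k$ with $\pi_t(\xi'_{t-1},k)>0$. Such a $k$ exists because, inductively, $\mu_{t-1}(\xi'_{t-1})>0$. Let $Y\in L^\infty_{\mcG_{t+1}}$. Conditionally on $\mcG_t$, the law of $\tilde g_{\xi_{t-1},\xi_t}(t)+Y$ is the mixture, with weights $\pi_t(j,k)$, of the laws of $\tilde g_{j,k}(t)+Y$. Hence
\[
\rho_t\big(\tilde g_{\xi'_{t-1},\xi'_t}(t)+Y\big)\le\rho_t\big(\tilde g_{\xi_{t-1},\xi_t}(t)+Y\big).
\]
By backward induction, the strategy $\xi'$ has no greater risk than $\xi$.

\emph{Strict inequality:} Let $R$ be neither of these. There are $a$ and $p$ with $R(a\beta_{p/2})<R(a\beta_p)$. Indeed, otherwise $R(a\beta_{2^{-k}})=a$ for all $a$ and $k$, so $\lambda(R)=1$ and $R$ is the essential supremum (Appendix \ref{app:basic}).

Choose $\kappa>0$ with $(1-\kappa)R(a\beta_p)>R(a\beta_{p/2})$. For $M$ large, Lemma \ref{lem:signal} gives a signal with $\mcR(H\ett_{\{Z=j\}})\ge(1-\kappa)H$ for $j=1,2$. With $n$ consecutive simple rounds, Lemma \ref{lem:simple} yields
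\[
V^1_0\ge nM(1-\kappa)R(a\beta_p),\qquad S^1\le H+nMR(a\beta_{p/2}),
\]
where the term $H$ covers the initial switch. Now take $n$ large.
\end{proof}

\section{Example: The entropic risk measure}\label{sec:entropic}

The hydropower application in \cite{MMP} uses the entropic risk measure, which for costs reads $R_\theta(X)=\theta^{-1}\log\EE[e^{\theta X}]$, with $\theta>0$. It is convex but not coherent. Since $R_\theta(KX)=KR_{K\theta}(X)$, inequality \eqref{eq:div} and Lemma \ref{lem:jensen} still give, under Assumption \ref{ass},
\[
V^i_0(\theta)\le(2m-1)\,S^i\big((2m-1)\theta\big)+2m\bar c,
\]
where the argument indicates the risk sensitivity. At a common sensitivity no such bound holds.

\begin{prop}
Let $R=R_\theta$ and let $H,\varepsilon>0$. There is a two-mode problem with switching cost $H$ in both directions and non-negative adapted running costs, such that $V^1_0\ge H/\varepsilon$ and $S^1\le\varepsilon V^1_0$.
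\end{prop}

\begin{proof}
Use simple rounds with $p=1$ and $a=H/M$, and let the signal be one toss of a fair coin. The running costs are then adapted. By Lemma \ref{lem:simple}, a round adds at least
\[
x=R_\theta(H\beta_{1/2})>H/2
\]
to the value. It adds $y=MR_\theta(H\beta_{1/2}/M)$ to the risk of the coin strategy. As $y\to H/2$ when $M\to\infty$, we may fix $M$ with $y<x$.

An \emph{episode} consists of one idle date followed by $n$ rounds. Immediately after that idle date an independent Bernoulli variable with mean $e^{-\theta nx}$ is revealed, and all running costs of the episode are multiplied by it. An episode adds at least
\[
R_\theta\big(nx\,\beta_{e^{-\theta nx}}\big)=\theta^{-1}\log\big(2-e^{-\theta nx}\big)
\]
to the value. To the risk of the coin strategy it adds
\[
R_\theta\big(ny\,\beta_{e^{-\theta nx}}\big)\le\theta^{-1}e^{-\theta n(x-y)}.
\]
Choose $n$ so that the second quantity is at most $\varepsilon/2$ times the first. Then use enough independent episodes to make $V^1_0\ge2H/\varepsilon$. Including the initial switch, $S^1\le H+\varepsilon V^1_0/2\le\varepsilon V^1_0$.
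\end{proof}

\section{Example: Time-varying switching costs}\label{sec:varying}

Assumption \ref{ass} allows the switching costs to be discounted, but not otherwise to change. Without this restriction three modes already give an unbounded gain, for every $R$ other than the expectation with $\lambda(R)=0$.

\begin{prop}
Let $R$ be a law-invariant convex risk measure other than the expectation, and let $\varepsilon>0$. There are $H>0$ and a three-mode problem with non-negative adapted costs such that
\[
V^1_0\ge H/\varepsilon\qquad\text{and}\qquad S^1\le(\lambda(R)+\varepsilon)V^1_0.
\]
At each date its switching costs are symmetric, satisfy the triangle inequality and take values in $\{0,H\}$.
\end{prop}

\begin{proof}
Fix $\eta\in(0,1)$ with $(\lambda(R)+\eta)/(1-\eta)\le\lambda(R)+\varepsilon$. Choose $a>0$ and $n\ge1$ with $R(a\beta_{2^{-n}})\le(\lambda(R)+\eta)a$. By Lemma \ref{lem:signal} there are an integer $M$ and a signal with values in $\{1,2\}$ which satisfies \eqref{eq:steer} for $j=1,2$, with $H=Ma$ and $\delta=\eta H/n$.

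Unless stated otherwise, running costs vanish and every switch costs $H$. A \emph{block} consists of the following dates.
\begin{enumerate}
\item First comes a reset date, at which all switches are free and $g_3=H$.
\item Then come $n$ rounds. Each begins with a mixing date, at which switches between modes $1$ and $2$ are free. Idle dates follow, during which a fresh signal reveals $Z\in\{1,2\}$. The round ends with an exit date, at which switches between modes $Z$ and $3$ are free.
\item Last come $M$ charging dates, at which $g_1=g_2=a$.
\end{enumerate}

\emph{Adapted strategies:} Consider one block and put $v_k=H-(n-k)\delta\in[0,H]$. We claim that $V^1,V^2\ge v_k$ at the date following round $k$, where round $0$ means the reset date. For $k=n$ this holds because the charges total $H$ and any switch costs $H$.

Suppose it holds for some $k\ge1$, and let $j\in\{1,2\}$. If $Z=3-j$, every switch out of mode $j$ at the exit date of round $k$ costs $H$. At that date, therefore,
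\[
V^j\ge v_k-H\ett_{\{Z\ne3-j\}}.
\]
By Lemma \ref{lem:idle} and \eqref{eq:steer}, both $V^1$ and $V^2$ are at least $v_{k-1}$ at the date following the mixing date. The same holds at the mixing date, where entering mode $3$ costs $H$. This proves the claim. At the reset date mode $3$ also costs $H$, so the value of the block is at least $v_0=(1-\eta)H$.

\emph{A sealed strategy:} Move to mode $1$ at the reset date. At each mixing date, unless already in mode $3$, choose mode $1$ or $2$ by a fresh binary digit of $U$. Move to mode $3$ at the first exit date at which this is free. No switching cost is paid. Conditionally on all the signals, the probability of not reaching mode $3$ is $2^{-n}$. The risk of the block is thus $MR(a\beta_{2^{-n}})\le(\lambda(R)+\eta)H$.

At a reset date the value is a constant independent of the mode. Both bounds therefore add over consecutive independent blocks. It remains to take enough blocks that $V^1_0\ge H/\varepsilon$.
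\end{proof}

\appendix

\section{Properties of law-invariant risk measures}

\subsection{Definitions}\label{app:basic}

A \emph{law-invariant convex risk measure} is a real-valued map $R$ on the bounded random variables of an atomless probability space which depends only on the law, is monotone and convex, and satisfies $R(0)=0$ and $R(X+a)=R(X)+a$ for constants $a$. It is \emph{coherent} if it is also positively homogeneous, in which case it is subadditive.

We use two consequences of \cite[Theorem 2.1]{JST}, which are recorded in \cite[Section 2.3]{CJ}. First, $R$ is weakly lower semicontinuous on the laws carried by a given compact interval, so $R(\operatorname{Law}(X\mid\mcG_t))$ is $\mcG_t$-measurable. Second, $R$ is non-decreasing in the convex order. In particular $R(X)\ge\EE[X]$, and by iteration $\mcR(Y)\ge\EE[Y]$.

If $\lambda(R)=1$ then $R$ is the essential supremum. To see this, let $x_0=\essinf X<x<\esssup X$. Then $X\ge x_0+(x-x_0)\ett_{\{X\ge x\}}$, and the right-hand side has risk $x$.

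\subsection{Gradual revelation}

\begin{lem}\label{lem:signal}
Suppose that $R$ is not the expectation, and let $m\ge2$ and $\kappa>0$. There is $H_0$ such that, for each $H\ge H_0$, some signal with values in $\{1,\ldots,m\}$ satisfies
\[
\mcR\big(-H\ett_{\{Z\ne j\}}\big)\ge-\kappa H,\qquad j=1,\ldots,m.
\]
If $R$ is coherent, this holds for every $H>0$.
\end{lem}

\begin{proof}
Since $R\ge\EE$ and $R\ne\EE$, there is a bounded $X$ with $R(X)=0>\EE[X]$. Let $\{\zeta_k\}$ be a random walk started at zero whose steps are distributed as $X$. Then $\zeta_k\to-\infty$ almost surely. Choose $a>0$ with $\PP(\sup_k\zeta_k\ge a)\le\kappa/(4m)$, and put
\[
a'=a+\|X\|_\infty,\qquad H_0=2a'/\kappa.
\]
Given $H\ge H_0$, choose $r_0\ge1$ with $\PP(\zeta_{r_0}>-H)\le\kappa/(4m)$. Define
\[
\tau=\inf\{k\colon\zeta_k\ge a\}\wedge r_0,\qquad A=\{\zeta_\tau>-H\}.
\]
Then $\PP(A)\le\kappa/(2m)$.

As $R(X)=0$, we have $\rho_k(\zeta_{\tau\wedge(k+1)})=\zeta_{\tau\wedge k}$, and so $\mcR(\zeta_\tau)=0$. Moreover $\zeta_\tau\le a'$ everywhere and $\zeta_\tau\le-H$ on $A^c$, which gives $-H\ett_{A^c}\ge\zeta_\tau-a'$. Therefore
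\begin{equation}\label{eq:A}
\mcR(-H\ett_{A^c})\ge-a'\ge-\frac{\kappa H}{2},\qquad
\mcR(-H\ett_A)\ge-H\PP(A)\ge-\frac{\kappa H}{2m}.
\end{equation}

The signal consists of the first $r_0$ steps of each of $m$ independent such walks, revealed one walk after another. Let $A_1,\ldots,A_m$ be the corresponding events. Let $Z$ be the largest $j$ for which $A_j$ occurs, with $Z=1$ if none does. Then
\[
\ett_{\{Z\ne j\}}\le\ett_{A_j^c}+\sum_{k>j}\ett_{A_k}.
\]
By independence and translation invariance, $\mcR$ is additive over functions of different walks. The required bound now follows from \eqref{eq:A}. If $R$ is coherent then $\mcR$ is positively homogeneous, so one signal serves for all $H>0$.
\end{proof}

\subsection{Background noise}

\begin{lem}\label{lem:noise}
Let $R$ be coherent and $0<d\le\Lambda$. Let $W$ take values in $[0,d]$, and let $X$ be uniform on $[0,\Lambda]$ and independent of $W$. Then
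\[
R(W+X)\le\EE[W]+R(X)+d\,R(\beta_{d/\Lambda}).
\]
\end{lem}

\begin{proof}
For $x\in[d,\Lambda]$ we have $\PP(W+X\le x)=(x-\EE[W])/\Lambda$. The lower quantile function $Q$ of $W+X$ therefore satisfies $Q(v)\le\EE[W]+\Lambda v$ on the interval
\[
J=\big[(d-\EE[W])/\Lambda,\ 1-\EE[W]/\Lambda\big],
\]
which has length $1-d/\Lambda$. Since $W\le d$, we also have $Q(v)\le d+\Lambda v$ for all $v\in(0,1)$. Thus, for $\upsilon$ uniform on $(0,1)$,
\[
Q(\upsilon)\le\EE[W]+\Lambda\upsilon+d\,\ett_{\{\upsilon\notin J\}}.
\]
The left-hand side has the law of $W+X$, and $\Lambda\upsilon$ has the law of $X$. The result follows from the monotonicity, subadditivity and positive homogeneity of $R$.
\end{proof}

\end{document}
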